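# How Many Classes Does the Geometric Softmax Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric softmax and the g-logistic loss of Mensch, Blondel and Peyré are defined on compact, possibly infinite, spaces of classes. We ask what replaces the number of classes in the price of learning with them. The answer is $N=\exp(\text{g-LSE}(0))$, known in metric geometry as the maximum diversity. A geometric version of Laplace's rule of succession has regret at most $\log\binom{T+N-1}{T}$, exactly the classical bound for $N$ letters. This is optimal up to an absolute factor for every cost and every horizon $T$. Likewise, the minimax risk in Hausdorff divergence from $n$ samples has order $\log\frac{n+N}{n+1}$. We also determine the exact asymptotic constant of both problems. For a quadratic cost at fine resolution in $\mathbb R^d$, the classical $1/2$ per class becomes $\eta(d/2)$, where $\eta$ is the Dirichlet eta function.

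## 1. Introduction

With the logistic loss, the difficulty of learning a distribution is set by the number $K$ of classes. The minimax regret over $T$ rounds grows as $\frac{K-1}{2}\log T$, and the minimax risk from $n$ samples decays as $\frac{K-1}{2n}$. Both are infinite on a continuum of classes.

Mensch et al. (2019) used entropic optimal transport to build a logistic loss that depends on a cost between classes. They proved it consistent on compact spaces and proposed it for singular distributions such as drawings. They did not quantify how much data it needs. Nearby classes should count as less than two, and a continuum should count as finitely many. We show that one number makes this precise for all costs and sample sizes, and that the g-LSE layer already computes it.

**Organization and contributions.**

- We recall the loss and review earlier work (§2).
- We prove a Kraft inequality for Sinkhorn potentials, bound the effect of one observation within a factor of two, and derive a rule of succession (§3).
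- We determine the minimax regret and risk up to absolute factors, and then asymptotically exactly. We also prove a deviation inequality for the empirical measure (§4).
- We compute the constants for Euclidean costs, and show that the rule adapts to an unknown thin support (§5).

Proofs are in the appendix.

**Notation.** $\mathcal Y$ is a compact metric space, and $\alpha,\beta$ are probability measures on it. The empirical measure of $n$ labels is $\hat\alpha_n$. The cost $C:\mathcal Y^2\to[0,\infty)$ is continuous, symmetric and zero on the diagonal. As usual for Sinkhorn entropies, we assume that $k=e^{-C/2}$ is positive definite and universal: its reproducing kernel Hilbert space $\mathcal H$ is dense in $\mathcal C(\mathcal Y)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Hilbert products and norms. Each $k_y=k(\cdot,y)$ is a unit vector of $\mathcal H$.

## 2. Background

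### 2.1. The geometric softmax

The Sinkhorn negentropy is $\Omega(\alpha)=-\frac12\mathrm{OT}_{C,2}(\alpha,\alpha)$. Here $\mathrm{OT}_{C,\varepsilon}(\alpha,\beta)$ is the minimum of $\int C\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\alpha\otimes\beta)$ over couplings $\pi$.

We use the following facts (Feydy et al., 2019). The function $\Omega$ is weak$^\star$ continuous and strictly convex. For each $\alpha$, there is a unique positive continuous $u_\alpha$ with

$$u_\alpha=\int\frac{k_y}{u_\alpha(y)}\,d\alpha(y).\tag{1}$$

Setting $q_\alpha=u_\alpha^2$, we have $\nabla\Omega(\alpha)=\log q_\alpha$ and $\Omega(\alpha)=\int\log q_\alpha\,d\alpha$. These facts are stated there for Lipschitz costs, but a continuous cost is Lipschitz for a topologically equivalent metric. The Bregman divergence of $\Omega$, called the asymmetric Hausdorff divergence, is therefore

$$D_\Omega(\alpha,\beta)=\int\log\frac{q_\alpha}{q_\beta}\,d\alpha .$$

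For a score $f\in\mathcal C(\mathcal Y)$, Mensch et al. (2019) define $\text{g-LSE}(f)=\Omega^\star(f)=\max_\alpha\int f\,d\alpha-\Omega(\alpha)$. The maximizer is $\text{g-softmax}(f)$, and the g-logistic loss is

$$\ell_\Omega(\alpha,f)=\Omega^\star(f)+\Omega(\alpha)-\int f\,d\alpha .$$

Adding a constant to $f$ does not change the loss. Their Propositions 2 and 4 give

$$e^{-\Omega^\star(f)}=\min_\alpha\iint e^{-\frac{f(x)+f(y)}2}k(x,y)\,d\alpha(x)\,d\alpha(y),\tag{2}$$

$$D_\Omega(\alpha,\text{g-softmax}(f))\le\ell_\Omega(\alpha,f).\tag{3}$$

### 2.2. Regret and risk

In sequential prediction, a learner chooses $f_i$ after seeing $y_1,\dots,y_{i-1}$ and pays $\ell_\Omega(\delta_{y_i},f_i)=\Omega^\star(f_i)-f_i(y_i)$. The best fixed score in hindsight pays $-T\,\Omega(\hat\alpha_T)$ in total. The minimax regret is thus

$$R_T=\inf_{\text{learner}}\ \sup_{y_1,\dots,y_T}\ \sum_{i=1}^T\ell_\Omega(\delta_{y_i},f_i)+T\,\Omega(\hat\alpha_T).$$

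In estimation, $\hat\beta$ is computed from $n$ independent samples of $\alpha$, and the minimax risk is

$$r_n=\inf_{\hat\beta}\ \sup_\alpha\ \mathbb E\,D_\Omega(\alpha,\hat\beta).$$

For the logistic loss on $K$ classes, Laplace's add-one rule has regret at most $\log\binom{T+K-1}{T}$ and risk at most $\log\frac{n+K}{n+1}$. The sharp constant $\frac{K-1}2$ is due to Krichevsky and Trofimov (1981) for the regret and to Braess and Sauer (2004) for the risk. Square losses are also well understood (Koolen et al., 2014). We know of no earlier determination of $R_T$ or $r_n$ for the g-logistic loss.

### 2.3. Sample complexity of entropic transport

Rigollet and Stromme (2022) obtain $1/n$ rates with constants exponential in $1/\varepsilon$. Stromme (2023) obtains covering-number constants for general measures, at rate $n^{-1/2}$. González-Sanz et al. (2026) bound the bias by $O(\varepsilon^{-4d-2}/n)$ for densities bounded above and below on convex subsets of $\mathbb R^d$. These works treat the harder problem of transport between two measures. For self-transport, Mordant (2024) proves limit laws as $\varepsilon\to0$. Our bounds concern self-transport only. They need no assumption on the measure, and we match the minimax ones from below for each cost.

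### 2.4. Maximum diversity

The maximum diversity of a compact set $S\subset\mathcal Y$ (Leinster and Meckes, 2016; Leinster and Roff, 2021) is

$$N(S)=\Big(\min_{\operatorname{supp}\alpha\subset S}\iint k\,d\alpha\,d\alpha\Big)^{-1}\in[1,\infty).$$

It was introduced as an effective number of species. By (2),

$$N:=N(\mathcal Y)=\exp(\text{g-LSE}(0)).$$

## 3. A geometric rule of succession

We treat $nq_{\hat\alpha_n}(y)$ as a soft count of the label $y$. Two lemmas show that it behaves like an ordinary count.

### 3.1. A Kraft inequality

Define an operator on $\mathcal H$, and its trace, by

$$P_\alpha=\int\frac{k_y\otimes k_y}{q_\alpha(y)}\,d\alpha(y),\qquad N_\alpha=\operatorname{tr}P_\alpha=\int\frac{d\alpha}{q_\alpha}.$$

**Lemma 1 (Kraft inequality).** *The following hold.*

1. *$\|u_\alpha\|=1$, $P_\alpha u_\alpha=u_\alpha$ and $0\preceq P_\alpha\preceq I$. In particular, $\int\log v^2\,d\alpha\le\Omega(\alpha)$ for every positive function $v\in\mathcal H$ of norm one.*
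2. *$N_\alpha\le N(\operatorname{supp}\alpha)$ and $\max_\alpha N_\alpha=N$.*
3. *$e^{\Omega^\star(f)}=\max_\alpha\int e^f/q_\alpha\,d\alpha$. In particular, for $a\ge0$ and $b>0$,*

$$\Omega^\star\big(\log(aq_\beta+b)\big)\le\log(a+bN).\tag{4}$$

The embedding $\alpha\mapsto u_\alpha$ into the unit sphere, and the self-transport operator, are studied by Lavenant et al. (2024). Item 2 is the order-zero case of the theorem of Leinster and Roff (2021), applied to the measure $\alpha/u_\alpha$. Item 3 shows that $e^{\Omega^\star(f)}$ is sublinear in $e^f$. Exponentiated scores can therefore be mixed like probabilities.

We write $1=\lambda_0\ge\lambda_1(\alpha)\ge\dots\ge0$ for the eigenvalues of $P_\alpha$.

### 3.2. The effect of one label

**Lemma 2 (One more label).** *Let $t=1/(m+1)$ for an integer $m\ge1$. Let $\alpha'=(1-t)\alpha+t\delta_y$ and $q=q_\alpha(y)$. Then*

$$\frac12\log\Big(1-t+\frac tq\Big)\le\frac{D_\Omega(\alpha',\alpha)}t\le\log\Big(1-t+\frac tq\Big),\tag{5}$$

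$$q_{\alpha'}(y)\le(1-t)^2q+t(2-t).\tag{6}$$

These bounds depend on the cost and on $\alpha$ only through the number $q$. This is why our results hold uniformly over costs.

### 3.3. The rule

For $a>0$, the **geometric add-$a$ rule** uses, after $n$ labels, the score and prediction

$$f=\log(nq_{\hat\alpha_n}+a),\qquad\hat\beta=\text{g-softmax}(f).$$

For $n=0$ the score is constant.

**Computation.** The rule requires one symmetric Sinkhorn scaling on the sample and one g-softmax.

**Special cases.** On $K$ classes, let the off-diagonal costs tend to infinity. Then $q_\alpha(y)\to\alpha(\{y\})$ and $N\to K$, and $a=1$ gives Laplace's rule.

## 4. Statistical properties

### 4.1. Minimax regret and risk

For real $N$, write $\binom{T+N-1}T=\prod_{n<T}\frac{n+N}{n+1}$.

**Proposition 1 (Minimax regret).** *For every cost and every $T\ge1$,*

$$\frac1{50}\log\binom{T+N-1}T\le R_T\le\log\binom{T+N-1}T.$$

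*The add-one rule satisfies the upper bound. As $T/N\to\infty$, the factor $1/50$ improves to $1/2-o(1)$, uniformly over spaces and costs.*

**Proposition 2 (Minimax risk).** *For every cost and every $n\ge1$,*

$$\frac1{18}\log\Big(1+\frac{N-1}{n+1}\Big)\le r_n\le\log\Big(1+2\,\frac{N-1}{n+1}\Big).$$

*The add-$(2+1/n)$ rule satisfies the upper bound.*

Neither rule uses the value of $N$. The bounds cover sample sizes below $N$, as well as weak costs, for which $N$ is close to $1$.

### 4.2. Deviations of the empirical measure

**Proposition 3 (Geometric method of types).** *For every $\alpha$, $n\ge1$ and $0\le s<1$,*

$$\mathbb E\,e^{snD_\Omega(\hat\alpha_n,\alpha)}\le\prod_{j\ge1}\frac1{1-s\lambda_j(\alpha)}\le(1-s)^{-(N_\alpha-1)}.$$

*Hence $\mathbb E\,D_\Omega(\hat\alpha_n,\alpha)\le(N_\alpha-1)/n$. Moreover, $D_\Omega(\hat\alpha_n,\alpha)\le2(N_\alpha-1+x)/n$ with probability at least $1-e^{-x}$.*

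In the softmax limit, this is the multinomial inequality of Agrawal (2020). Taking $C=2c/\varepsilon$ gives

$$0\le\mathrm{OT}_{c,\varepsilon}(\alpha,\alpha)-\mathbb E\,\mathrm{OT}_{c,\varepsilon}(\hat\alpha_n,\hat\alpha_n)\le\frac{\varepsilon(N_\alpha-1)}n .$$

For the quadratic cost and $\varepsilon\le1$, this is $O(\varepsilon^{1-d/2}/n)$, uniformly over all measures on a bounded subset of $\mathbb R^d$.

### 4.3. The exact constant

Define

$$\kappa(\alpha)=\sum_{j\ge1}\frac{\lambda_j(\alpha)}{1+\lambda_j(\alpha)},\qquad\kappa=\sup_\alpha\kappa(\alpha).$$

**Proposition 4 (Sharp asymptotics).** *For every cost,*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=\lim_{n\to\infty}n\,r_n=\kappa,\qquad\frac{N-1}2\le\kappa\le N-1.$$

**Special cases.** Take $K\ge2$ classes with $k=\rho\in(0,1)$ off the diagonal, so that $N=K/(1+(K-1)\rho)$. The $K-1$ eigenvalues $\lambda_j(\alpha)$, $j\ge1$, sum to at most $N-1$. For uniform $\alpha$ they are equal and attain this sum. By concavity of $\lambda/(1+\lambda)$,

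$$\frac1\kappa=\frac1{K-1}+\frac1{N-1}.$$

Letting $\rho\to0$ and $\rho\to1$ shows that both bounds on $\kappa$ are sharp. So are the constants $1/2$ and $1$ in Proposition 1.

## 5. Applications

### 5.1. Ordinal scales and images

Let $\mathcal Y\subset\mathbb R^d$ be compact with volume $|\mathcal Y|>0$, and let $k(x,y)=\chi((x-y)/\sigma)$. We assume that $\chi$ is positive, even, continuous, integrable and positive definite, with $\chi(0)=1$. Write $\hat\chi(\xi)=\int\chi(x)e^{-ix\cdot\xi}dx$ and $Z=\hat\chi(0)$.

**Proposition 5 (Fine resolution).** *As $\sigma\to0$,*

$$N\sim\frac{|\mathcal Y|}{Z\sigma^d},\qquad\frac\kappa N\to\frac Z{(2\pi)^d}\int\frac{\hat\chi}{Z+\hat\chi}\,d\xi .$$

*For $C=\|x-y\|^2/\sigma^2$, the last limit is $\eta(d/2)=\sum_{m\ge1}(-1)^{m-1}m^{-d/2}$.*

The value $\eta(0)=1/2$ is the classical constant, so finite alphabets correspond to dimension zero. For images, $d=2$, and each effective class costs $(\log2)\log T$.

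For an ordinal scale $[0,1]$ with $C=2|x-y|/\sigma$, we have $N=1+1/(2\sigma)$ exactly (Leinster and Roff, 2021). Proposition 5 gives $\kappa/N\to1/\sqrt2$.

### 5.2. Drawings

A drawing occupies a small and unknown part of the image. The rule pays for that part only, up to a logarithm.

**Proposition 6 (Unknown support).** *For every $\alpha$ and $n\ge1$, the add-$(1/N)$ rule satisfies*

$$\mathbb E\,D_\Omega(\alpha,\hat\beta)\le\frac{2N(\operatorname{supp}\alpha)\log(2N)}{n+1}.$$

Take $C=\|x-y\|^2/\sigma^2$ on $[0,1]^d$. A set $S$ partitioned into $J$ pieces of diameter at most $\sigma$ has $N(S)\le\sqrt e\,J$, by Cauchy–Schwarz. A distribution on an unknown curve of bounded length is therefore learned with risk $O(\sigma^{-1}\log(1/\sigma)/n)$. The worst-case risk has order $\sigma^{-d}/n$ for large $n$.

## 6. Conclusion

Under the g-logistic loss, a compact space is as hard to learn as an alphabet whose size is its maximum diversity. Finer geometric information changes the asymptotic price by at most a factor of two. We have not optimized the constants $1/50$ and $1/18$, and we have not treated scores that depend on input features.

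## References

- Abernethy, Agarwal, Bartlett, Rakhlin (2009). A stochastic view of optimal regret through minimax duality. *COLT*.
- Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*.
- Berezin (1972). Covariant and contravariant symbols of operators. *Math. USSR Izv.*
- Braess, Sauer (2004). Bernstein polynomials and learning theory. *J. Approx. Theory*.
- Ferguson (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*
- Feydy, Séjourné, Vialard, Amari, Trouvé, Peyré (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
- González-Sanz, Nutz, Stromme (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
- Han, Niles-Weed (2024). Approximate independence of permutation mixtures. Preprint.
- Koolen, Malek, Bartlett (2014). Efficient minimax strategies for square loss games. *NeurIPS*.
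- Krichevsky, Trofimov (1981). The performance of universal encoding. *IEEE Trans. Inf. Theory*.
- Lavenant, Luckhardt, Mordant, Schmitzer, Tamanini (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.
- Leinster, Meckes (2016). Maximizing diversity in biology and beyond. *Entropy*.
- Leinster, Roff (2021). The maximum entropy of a metric space. *Q. J. Math.*
- Marcus, Newman (1962). Inequalities for the permanent function. *Ann. of Math.*
- Mensch, Blondel, Peyré (2019). Geometric losses for distributional learning. *ICML*.
- Mordant (2024). The entropic optimal (self-)transport problem. arXiv:2412.12007.
- Mourtada, Gaïffas (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*.
- Rigollet, Stromme (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.
- Stromme (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.
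- Takimoto, Warmuth (2000). The last-step minimax algorithm. *ALT*.
- Vovk (2001). Competitive on-line statistics. *Int. Stat. Rev.*

# Appendix

## A. Proofs

Throughout, $L_m=\log\frac{m+N}{m+1}$. The sequence $L_m$ is nonincreasing, and $(m+1)L_m$ is nondecreasing.

### A.1. Kraft inequality—Proof of Lemma 1

Write $u=u_\alpha$. By (1),

$$\langle u,v\rangle=\int\frac vu\,d\alpha\qquad(v\in\mathcal H).\tag{7}$$

Thus $\|u\|=1$, so $u\le1$, and then $u\ge\min k$ by (1). Equation (1) also reads $P_\alpha u=u$.

Let $J:\mathcal H\to L^2(\alpha)$ be the map $v\mapsto v/u$. Then $P_\alpha=J^*J$, and $JJ^*$ has kernel $k(x,y)/(u(x)u(y))$. This kernel is symmetric and nonnegative, with row integrals $1$. Hence $\|JJ^*\|\le1$, that is,

$$\int\frac{v^2}{q_\alpha}\,d\alpha\le\|v\|^2.\tag{8}$$

Jensen's inequality completes item 1.

Let $\gamma$ minimize the energy on $S=\operatorname{supp}\alpha$, and let $v=\int k_y\,d\gamma$. Then $\|v\|^2=1/N(S)$, and first-order optimality gives $v\ge1/N(S)$ on $S$. So (8) yields $N_\alpha\le N(S)\le N$. For $\alpha=\text{g-softmax}(0)$, Jensen's inequality gives $N_\alpha\ge e^{-\Omega(\alpha)}=N$. This proves item 2.

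Let $\beta=\text{g-softmax}(f)$. Then

$$\Omega^\star(f)=\int\log\frac{e^f}{q_\beta}\,d\beta\le\log\int\frac{e^f}{q_\beta}\,d\beta.$$

Conversely, (3) at Dirac masses says that $e^f\le e^{\Omega^\star(f)}q_\beta$. By (8), $\int e^f/q_\alpha\,d\alpha\le e^{\Omega^\star(f)}$ for every $\alpha$. Inequality (4) follows from this formula, (8) and item 2. ∎

### A.2. One more label—Proof of Lemma 2

Write $u=u_\alpha$ and $v=u_{\alpha'}$. By the definition of $D_\Omega$,

$$(m+1)\Omega(\alpha')-m\,\Omega(\alpha)=\log q+D_\Omega(\alpha',\alpha)/t.\tag{9}$$

**Upper bound in (5).** The left side of (9) equals $2m\int\log(v/u)\,d\alpha+2\log v(y)$. By Jensen's inequality and (7), it is at most

$$2\log\big(\langle v,u\rangle^m\langle v,k_y\rangle\big)=2\log\langle v^{\otimes(m+1)},\Xi\rangle,\qquad\Xi=t\sum_{i=0}^m u^{\otimes i}\otimes k_y\otimes u^{\otimes(m-i)}.$$

The tensors in this sum have norm $1$ and pairwise inner products $q$. Hence $\|\Xi\|^2=(1-t)q+t$, and Cauchy–Schwarz gives the claim.

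**Lower bound in (5).** Put $q'=(1-t)q+t$, $a=\sqrt{1-t}$ and $b=\sqrt{q'}-a\sqrt q>0$. The positive function $z=au+bk_y$ has norm one. By Lemma 1,

$$D_\Omega(\alpha',\alpha)\ge\int2\log(z/u)\,d\alpha'=\int g(W)\,d\alpha',$$

where $W=\sqrt q\,k_y/u$ and $g(w)=2\log(a+bw/\sqrt q)$. We have $W\ge0$ and $W(y)=1$. By (7) and (8), $\int W\,d\alpha=q$ and $\int W^2\,d\alpha\le q$.

Interpolate $g$ at $0$, and to first order at $1$. The Hermite remainder is $g'''(\zeta)w(w-1)^2/6\ge0$ for $w\ge0$. Thus

$$g(w)\ge(1-w)g(0)+wg(1)+c\,w(1-w),$$

where $c=g(1)-g(0)-g'(1)\ge0$ by concavity. Integrating against $\alpha'$ gives

$$D_\Omega(\alpha',\alpha)\ge(1-q')\log(1-t)+q'\log\frac{q'}q=t\int_0^1\log\Big(1+\frac s{m+s}\Big(\frac1q-1\Big)\Big)ds.$$

Since $s/(m+s)\ge st$, concavity of the logarithm bounds the integrand below by $s\log(1-t+t/q)$. Integration in $s$ gives the claim.

**Proof of (6).** Apply (7) for $\alpha'$, then Jensen's inequality and (7) for $\alpha$:

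$$\langle u,v\rangle=\int\frac uv\,d\alpha'\ge\frac{1-t}{\langle u,v\rangle}+t\,\frac{u(y)}{v(y)}.$$

Write $u(y)=\cos A$ and $v(y)=\cos B$ with $A,B\in[0,\pi/2)$. Inequality (6) is equivalent to $(1-t)\sin A\le\sin B$, so we may assume $\delta=A-B>0$. The triangle inequality on the sphere gives $0<\langle u,v\rangle\le\cos\delta$. Therefore

$$\cos\delta\ge\frac{1-t}{\cos\delta}+t(\cos\delta-\sin\delta\tan B),$$

which simplifies to $(1-t)\tan\delta\le t\tan B$. Finally,

$$(1-t)\sin A=(1-t)\cos B\cos\delta\,(\tan B+\tan\delta)\le\cos\delta\sin B\le\sin B.\qquad∎$$

### A.3. Guarantees of the rule—Upper bounds in Propositions 1 and 2

**Regret.** Normalize the add-one score as $f_{n+1}=\log\frac{nq_{\hat\alpha_n}+1}{n+1}$. By (9) and (5),

$$(n+1)\Omega(\hat\alpha_{n+1})-n\,\Omega(\hat\alpha_n)\le f_{n+1}(y_{n+1}).$$

For $n=0$ both sides vanish. Summing over $n$, the regret is at most $\sum_{n<T}\Omega^\star(f_{n+1})$. By (4), this is at most $\sum_{n<T}L_n=\log\binom{T+N-1}T$.

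**Risk.** We use the classical leave-one-out argument, as in Mourtada and Gaïffas (2022). Let $t=1/(n+1)$, and normalize the score as $f=\log\big((1-t)^2q_{\hat\alpha_n}+t(2-t)\big)$. Draw one more sample $Y_{n+1}$. Exchangeability and convexity give

$$\mathbb E\log q_{\hat\alpha_{n+1}}(Y_{n+1})=\mathbb E\,\Omega(\hat\alpha_{n+1})\ge\Omega(\alpha).\tag{10}$$

By (6), it follows that $\mathbb E f(Y_{n+1})\ge\Omega(\alpha)$. By (3) and (4), the risk is at most $\mathbb E\,\Omega^\star(f)\le\log(1+t(2-t)(N-1))$. ∎

### A.4. Pólya urns—Lower bounds in Propositions 1 and 2

Random adversaries of this kind are standard for the square loss (Vovk, 2001; Abernethy et al., 2009). Fix a probability measure $p_0$ and an integer $\theta\ge1$. Draw $\alpha$ from the Dirichlet process with parameter $\theta p_0$, and then draw $Y_1,Y_2,\dots$ independently from $\alpha$. By Ferguson (1973),

$$p_j:=\mathbb E[\alpha\mid Y_1,\dots,Y_j]=\frac{\theta p_0+j\hat\alpha_j}{\theta+j}.$$

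This is also the conditional law of $Y_{j+1}$. Set $t_j=1/(\theta+j+1)$ and $h_j=-\mathbb E\,\Omega(p_j)\ge0$. Since $(p_j)$ is a martingale,

$$h_j-h_{j+1}=\mathbb E\,D_\Omega(p_{j+1},p_j).$$

In particular, $h_j$ decreases to a limit $h_\infty$.

**Reduction to entropy decrements.** Any estimator based on $n$ samples satisfies

$$\mathbb E\,D_\Omega(\alpha,\hat\beta)=\mathbb E\,\Omega(\alpha)-\mathbb E\int\log q_{\hat\beta}\,dp_n\ge\mathbb E\,\Omega(\alpha)+h_n.$$

By convexity, $\mathbb E\,\Omega(\alpha)\ge-h_j$ for every $j$.

Any sequential learner has expected loss at least $h_j$ in round $j+1$, by the Fenchel–Young inequality. Convexity also gives $T\Omega(\hat\alpha_T)\ge(\theta+T)\Omega(p_T)-\theta\,\Omega(p_0)$. After summation by parts, we obtain

$$r_n\ge h_n-h_\infty,\qquad R_T\ge\sum_{j<T}\frac{h_j-h_{j+1}}{t_j}.\tag{11}$$

**Size of the decrements.** Take $p_0=\text{g-softmax}(0)$, so that $h_0=\log N$. Define $\Lambda_t(h)=\log(1-t+te^h)$. As a function of $h\ge0$, it is nonnegative, increasing, convex and 1-Lipschitz. As a function of $t$, it is concave and vanishes at $0$.

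The variable $q=q_{p_j}(Y_{j+1})$ satisfies $\mathbb E\log(1/q)=h_j$ and $\mathbb E(1/q)\le N$. So (5) and Jensen's inequality give

$$\tfrac12\Lambda_{t_j}(h_j)\le\frac{h_j-h_{j+1}}{t_j}\le L_{\theta+j}.\tag{12}$$

For $j<n$ we have $L_{\theta+j}\le(t_j/t_n)L_{\theta+n}$. Moreover,

$$\sum_{j<n}t_j^2\le\int_{\theta+1/2}^{\theta+n+1/2}\frac{dx}{x^2}\le\frac{nt_n}\theta.$$

The upper bound in (12) thus yields $h_0-h_n\le(n/\theta)L_{\theta+n}$. At $h_0$, the function $\Lambda_{t_n}$ has value $L_{\theta+n}$ and slope $N/(\theta+n+N)$. By convexity,

$$\Lambda_{t_n}(h_n)\ge\Big(1-\frac{\min(n,N)}\theta\Big)L_{\theta+n}.\tag{13}$$

**Risk.** Let $B=h_n-h_\infty$. For $j\ge n$, we have $\Lambda_{t_j}(h_j)\ge(t_j/t_n)\Lambda_{t_n}(h_\infty)$. Also $\sum_{j\ge n}t_j^2\ge t_n$. By (12),

$$B\ge\tfrac12\Lambda_{t_n}(h_\infty)\ge\tfrac12\big(\Lambda_{t_n}(h_n)-B\big).$$

So $B\ge\Lambda_{t_n}(h_n)/3$. With $\theta=2(n+1)$, (11) and (13) give $r_n\ge L_{3n+2}/6\ge L_n/18$.

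**Regret.** Let $m=\min(T,\lfloor N\rfloor)$ and $\theta=4m\ge2\min(T,N)$. By (11)–(13),

$$R_T\ge\frac14\sum_{n<T}L_{4m+n}\ge\frac1{20}\Big(mL_{m-1}+\sum_{m\le n<T}L_n\Big).$$

On the other hand,

$$\sum_{n<m}L_n\le mL_{m-1}+\log\frac{m^m}{m!}\le mL_{m-1}+m-1.$$

Since $N\ge m$, we have $mL_{m-1}\ge(m-1)\log2$. Hence $\sum_{n<m}L_n\le\frac52mL_{m-1}$, which gives the factor $1/50$.

For the last assertion of Proposition 1, take $\theta=\lceil AN\rceil$ with $A>1$. Then

$$R_T\ge\frac12\Big(1-\frac1A\Big)\Big(\sum_{n<T}L_n-\sum_{n<\theta}L_n\Big).$$

Write $L_n=\int_1^N ds/(n+s)$. The first sum is at least $(N-1)\log(1+T/N)$. The second is at most

$$\int_1^N\Big(1+\log\frac{(A+2)N}s\Big)ds\le(N-1)\big(2+\log(A+2)\big).$$

Let $T/N\to\infty$, then $A\to\infty$. ∎

### A.5. Symmetric tensors—Proof of Proposition 3

We use the description of permanents by symmetric tensors (Marcus and Newman, 1962). Han and Niles-Weed (2024) use related spectral bounds for permutation mixtures.

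Let $u=u_\alpha$ and $v=u_{\hat\alpha_n}$. In $\mathbb R\oplus\mathcal H$, set

$$V=(\sqrt{1-s},\sqrt s\,v),\qquad X_i=\big(\sqrt{1-s},\sqrt s\,k_{Y_i}/u(Y_i)\big).$$

Let $\Pi$ be the projection onto symmetric $n$-tensors. Since $z^s\le1-s+sz$ and $\|V\|=1$,

$$e^{snD_\Omega(\hat\alpha_n,\alpha)}=\prod_i\Big(\frac{v(Y_i)}{u(Y_i)}\Big)^{2s}\le\prod_i\langle V,X_i\rangle^2\le\|\Pi(X_1\otimes\dots\otimes X_n)\|^2.$$

The last expression no longer involves $v$. By independence, its expectation is $\operatorname{tr}(\Pi A^{\otimes n})$, where $A=\mathbb E[X_1\otimes X_1]$. This trace is the sum of all monomials of degree $n$ in the eigenvalues of $A$.

The vector $k_{Y_1}/u(Y_1)-u$ is centered and orthogonal to $u$, with covariance $P_\alpha-u\otimes u$. So the eigenvalues of $A$ are $1,s\lambda_1,s\lambda_2,\dots$, together with zeros. The trace is therefore at most $\prod_{j\ge1}(1-s\lambda_j)^{-1}$.

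The second inequality follows from $1-s\lambda\ge(1-s)^\lambda$ for $\lambda\in[0,1]$. Letting $s\to0$ bounds the mean. Markov's inequality at $s=1/2$ bounds the tail. ∎

### A.6. Sharp asymptotics—Proof of Proposition 4

The bounds on $\kappa$ follow from $\lambda/2\le\lambda/(1+\lambda)\le\lambda$ and Lemma 1. Below, the constants in $O(\cdot)$ depend only on $\min k>0$. Recall that $\min k\le u_\alpha\le1$.

**Quadratic expansion.** For two measures $\alpha,\beta$, define

$$b=\int\frac{k_y}{u_\alpha(y)}\,d(\beta-\alpha),\qquad B=\int\frac{k_y\otimes k_y}{q_\alpha(y)}\,d(\beta-\alpha),$$

$$\Delta=\Delta_\alpha(\beta)=\big(\|b\|^2+\|B\|_{\rm HS}^2\big)^{1/2},\qquad Q_\alpha(\beta)=\langle b,(I+P_\alpha)^{-1}b\rangle.$$

Thus $\Delta$ is the norm of the integral of a bounded Hilbert-valued function against $\beta-\alpha$. Let $w=u_\beta-u_\alpha$. Subtracting the two equations (1) gives

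$$(I+M)w=b,\qquad M=\int\frac{k_y\otimes k_y}{u_\alpha(y)u_\beta(y)}\,d\beta\succeq0.$$

Hence $\|w\|_\infty\le\|w\|\le\|b\|=O(\|w\|)$. Both $M$ and $P_\beta$ then equal $P_\alpha+O(\Delta)$ in operator norm, so $w=(I+P_\alpha)^{-1}b+O(\Delta^2)$.

By (7), $-2\int w/u_\alpha\,d\alpha=\|w\|^2$. Expanding the logarithm,

$$D_\Omega(\alpha,\beta)=-2\int\log\Big(1+\frac w{u_\alpha}\Big)d\alpha=\langle w,(I+P_\alpha)w\rangle+O(\|w\|^3).$$

The bound $\log(1+x)\le x$ also gives $D_\Omega(\alpha,\beta)\ge\|w\|^2$. The same statements hold with $\alpha$ and $\beta$ exchanged. Therefore

$$D_\Omega(\alpha,\beta)=Q_\alpha(\beta)+O(\Delta^3),\qquad D_\Omega(\beta,\alpha)=Q_\alpha(\beta)+O(\Delta^3).\tag{14}$$

Finally, set

$$g_\alpha(y)=Q_\alpha(\delta_y)=\frac{\langle k_y,(I+P_\alpha)^{-1}k_y\rangle}{q_\alpha(y)}-\frac12.$$

Then $\int g_\alpha\,d\alpha=\kappa(\alpha)$ and $\|g_\beta-g_\alpha\|_\infty=O(\Delta)$.

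**Upper bound on the risk.** For $\beta=\hat\alpha_n$, independence gives $\mathbb E\,Q_\alpha(\beta)=\kappa(\alpha)/n$ and $\mathbb E\Delta^4=O(n^{-2})$. By (14), $r_n\le\kappa/n+O(n^{-3/2})$.

**Lower bounds.** Run the urn of §A.4 from an arbitrary $p_0$. By (14),

$$h_j-h_{j+1}=t_j^2\,\mathbb E\,\kappa(p_j)+O(t_j^3).$$

Orthogonality of martingale increments gives $\mathbb E\,\Delta_{p_0}(p_j)^2=O(\sum_it_i^2)=O(1/\theta)$. Hence, uniformly in $j$,

$$\mathbb E\,\kappa(p_j)=\mathbb E\int g_{p_0}\,dp_j+O(\theta^{-1/2})=\kappa(p_0)+O(\theta^{-1/2}).$$

By (11), both $\liminf nr_n$ and $\liminf R_T/\log T$ are at least $\kappa(p_0)-O(\theta^{-1/2})$. Let $\theta\to\infty$ and optimize over $p_0$.

**Upper bound on the regret.** We use the last-step minimax strategy of Takimoto and Warmuth (2000). Start with $f_1=0$. With $\alpha=\hat\alpha_n$ and $t=1/(n+1)$, play

$$f_{n+1}(y)=(n+1)\,\Omega\big((1-t)\alpha+t\delta_y\big)-n\,\Omega(\alpha).$$

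The regret telescopes to $\sum_{n<T}\Omega^\star(f_{n+1})$. By (9) and (14), $f_{n+1}=\log q_\alpha+tg_\alpha+O(t^2)$. So

$$\Omega^\star(f_{n+1})=\max_\beta\Big(t\int g_\alpha\,d\beta-D_\Omega(\beta,\alpha)\Big)+O(t^2).$$

Comparison with $\beta=\alpha$ shows that a maximizer has $D_\Omega(\beta,\alpha)=O(t)$, and hence $\|b\|=O(\sqrt t)$.

The functions $g_\alpha u_\alpha$ are uniformly bounded, and uniformly Lipschitz for the metric $\|k_x-k_y\|$. Fix $\epsilon>0$. By Arzelà–Ascoli and universality, each of them is within $\epsilon$ in sup norm of some $\phi\in\mathcal H$ with $\|\phi\|\le A_\epsilon$, where $A_\epsilon$ does not depend on $\alpha$. Then

$$\int g_\alpha\,d(\beta-\alpha)=\langle\phi,b\rangle+O(\epsilon)=O(A_\epsilon\sqrt t+\epsilon).$$

Thus $\Omega^\star(f_{n+1})\le(\kappa+o(1))/(n+1)$, uniformly over label sequences. Summing over $n$ completes the proof. ∎

### A.7. Fine resolution—Proof of Proposition 5

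The kernel is universal. Indeed, a compactly supported signed measure of zero energy has an analytic Fourier transform that vanishes near $0$, so the measure is zero.

Rescale to the kernel $\chi(x-y)$ on $U=\mathcal Y/\sigma$, and let $U_R$ be the $R$-neighborhood of $U$. Since $\mathcal Y$ is compact, $|U_R|/|U|\to1$ for each fixed $R$. We embed $\mathcal H$ isometrically in $L^2(\mathbb R^d)$ by setting $k_y=\psi(\cdot-y)$, where $\hat\psi=\sqrt{\hat\chi}$. Put $G=\hat\chi/Z$ and $\varphi(x)=x/(1+x)$, so that $\kappa(\alpha)=\operatorname{tr}\varphi(P_\alpha)-\frac12$.

**Lower bounds.** Let $v=\chi*1_U\le Z$, and let $\alpha$ have density proportional to $v$ on $U$. Equation (1) is solved by $u_\alpha=v/(\int_Uv)^{1/2}$. Hence $d\alpha/q_\alpha=dy/v\ge dy/Z$. This gives

$$N\ge\frac{|U|}Z,\qquad P_\alpha\succeq\frac1Z\int_Uk_y\otimes k_y\,dy.$$

The last operator has the same nonzero eigenvalues as the compression to $L^2(U)$ of the Fourier multiplier $G$. Let $(e_j)$ be an orthonormal eigenbasis of this compression. Following Berezin (1972), we apply Jensen's inequality and then Parseval's identity $\sum_j|\hat e_j(\xi)|^2=|U|$:

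$$\operatorname{tr}\varphi(P_\alpha)\ge\sum_j\varphi\Big(\int G|\hat e_j|^2\frac{d\xi}{(2\pi)^d}\Big)\ge|U|\int\varphi(G)\frac{d\xi}{(2\pi)^d}.$$

**Upper bound on $N$.** Let $V=\int_{U_R}k_x\,dx$ and $Z_R=\int_{|x|\le R}\chi$. Then $\|V\|^2\le Z|U_R|$, and $\langle V,k_y\rangle\ge Z_R$ for $y\in U$. By Cauchy–Schwarz, $N\le Z|U_R|/Z_R^2$. Letting $\sigma\to0$ and then $R\to\infty$ gives $N\sim|U|/Z$.

**Upper bound on $\kappa$.** Let $\alpha$ be arbitrary, and let $S$ be a Hilbert–Schmidt operator on $L^2(\mathbb R^d)$. Every unit vector $e$ satisfies $\varphi(\lambda)\le\lambda\|e-Se\|^2+\|Se\|^2$ for $\lambda\ge0$. Summing over an eigenbasis of $P_\alpha$, and using $N_\alpha\le N$,

$$\operatorname{tr}\varphi(P_\alpha)\le N\sup_{y\in U}\|k_y-Sk_y\|^2+\|S\|_{\rm HS}^2.$$

Take for $S$ the multiplier $\varphi(G)$, followed by multiplication by $1_{U_R}$. Then

$$\|S\|_{\rm HS}^2=|U_R|\int\frac{G^2}{(1+G)^2}\frac{d\xi}{(2\pi)^d},\qquad\sup_{y\in U}\|k_y-Sk_y\|^2\le Z\int\frac G{(1+G)^2}\frac{d\xi}{(2\pi)^d}+\epsilon_R.$$

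The error $\epsilon_R$ comes from the tail of one fixed $L^2$ function outside the ball of radius $R$. It tends to $0$ independently of $\sigma$ and $\alpha$. The two integrands sum to $\varphi(G)$. Letting $\sigma\to0$ and then $R\to\infty$ therefore matches the lower bound.

For the quadratic cost, $Z=(2\pi)^{d/2}$ and $G=e^{-|\xi|^2/2}$. Thus $Z(2\pi)^{-d}\int G^m\,d\xi=m^{-d/2}$. The partial sums of $\varphi(G)=\sum_{m\ge1}(-1)^{m-1}G^m$ are dominated by $G$, and termwise integration gives $\eta(d/2)$. ∎

### A.8. Unknown support—Proof of Proposition 6

Let $a=1/N$ and $f=\log(nq_{\hat\alpha_n}+a)$. By (4), $\Omega^\star(f)\le\log(n+1)$. Draw one more sample, and set

$$m=nq_{\hat\alpha_n}(Y_{n+1}),\qquad m'=(n+1)q_{\hat\alpha_{n+1}}(Y_{n+1}).$$

By (6), $m'\le m+2$. The function $z\mapsto-\log(1-(2-a)z)$ is convex on $[0,1/2]$ and vanishes at $0$. Evaluating it at $z=1/(m+2)$ gives

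$$\log\frac{m'}{m+a}\le\log\frac{m+2}{m+a}\le\frac{2\log(2N)}{m+2}\le\frac{2\log(2N)}{m'}.$$

By (3) and (10), the risk is at most $\mathbb E\log\frac{m'}{m+a}$. Finally, exchangeability and Lemma 1 give

$$\mathbb E\frac1{m'}=\frac{\mathbb E\,N_{\hat\alpha_{n+1}}}{n+1}\le\frac{N(\operatorname{supp}\alpha)}{n+1}.\qquad∎$$
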